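# Sharp Thresholds for Spurious Local Minima in Noise-Free Bi-level Inverse LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level inverse optimal control fits the weights of a finite-horizon linear quadratic (LQ) problem by matching a demonstration over a box $I\preceq Q,R\preceq\kappa I$. For noise-free data and true weights in the box, this paper finds the largest $\kappa$ that excludes spurious local minima for all linear time-invariant plants with $m$ inputs and $p$ outputs, all horizons and all initial states. If $m=p=1$, every $\kappa$ does. Otherwise, matching inputs and outputs with equal weight gives the threshold $3+2\sqrt2$, below which projected gradient descent converges globally. Matching inputs alone gives an explicit threshold near $3.87$ if $p=1$ and $m\ge2$. If $p\ge2$, it fails for every $\kappa>1$. In that case, every continuous, nonnegative, scale-invariant function of $Q$ that vanishes at the true weight is a uniform limit of input losses of identifiable problems with stable, minimal, single-input plants. The counterexamples place no bound on the plant order, gain or horizon.

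## 1 Introduction

Inverse optimal control (IOC) recovers an objective function from behavior that is optimal for it. One approach solves the Karush–Kuhn–Tucker (KKT) conditions for the weights. Another uses bi-level optimization, adjusting the weights until the optimal trajectory matches the demonstration. Global minimizers of the bi-level problem have consistency guarantees under noise [2, 3]. The problem is nonconvex, however, and is usually solved by local descent [4, 5].

Qu, He and Duan [1] develop both approaches for direct data-driven IOC (3DIOC). Their bi-level problem matches the demonstrated input over a box $\underline\varepsilon I\preceq Q,R\preceq\bar\varepsilon I$, which they introduce to prove convergence to a stationary point. They note that the limit need not be a multiple of the true weights, even with exact data and identifiability, but they exhibit no such instance. This raises a question about their box: *how narrow must it be for every local minimum to be global, whatever the unknown plant?*

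Recent IOC work studies identifiability and conditioning [6, 7] and better local solvers [8]. Loss surfaces of bi-level IOC are examined numerically in [9], and [10] shows that a likelihood loss in inverse reinforcement learning can fail to be quasiconvex. The hardness result in [3] concerns general inverse problems with noisy data. We know of no earlier criterion for the absence of spurious minima in bi-level inverse LQ control.

Our methods have precedents in other problems. Positivity of the derivative along segments from the optimum is used for system identification in [11], and a related star-convexity argument appears for gain-scheduled LQR in [12]. Sharp worst-case thresholds for spurious minima are known in matrix sensing [13]. The constant $3+2\sqrt2$ comes from the classical criterion for positivity of a product of two positive definite matrices [14, 15].

The main difficulty is necessity, since a counterexample must come from one trajectory of one causal, time-invariant plant. The contributions are:

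- We determine the exact threshold for every $(m,p)$, for both the input loss of [1] and the input-output loss (Table 1).
- For the input-output loss with $\kappa<3+2\sqrt2$, we prove global convergence of projected gradient descent. We also bound the error of every stationary point under demonstration noise.
- For the input loss with $p\ge2$, we show that the dependence on $Q$ is arbitrary up to uniform approximation. Any finite number of interior spurious minima can occur in an arbitrarily narrow box.

Section 2 formulates the problem and Section 3 gives the thresholds. Section 4 develops the constructions, Section 5 contains examples, and Section 6 concludes. Longer proofs are in the appendices.

**Table 1.** The threshold $\kappa^\star$ on $\kappa=\bar\varepsilon/\underline\varepsilon$. The constant $\kappa_1$ is defined after (7).

| Dimensions | Input loss $\mathcal S_0$ | Input-output loss $\mathcal S_1$ |
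|---|---|---|
| $m=p=1$ | $\infty$ | $\infty$ |
| $m\ge2,\ p=1$ | $\kappa_1\approx3.87$ | $3+2\sqrt2$ |
| $m\ge1,\ p\ge2$ | $1$ | $3+2\sqrt2$ |

**Notations.** The standard unit vectors are $\mathbf e_i$. Pairs $\theta=(Q,R)$ of symmetric matrices carry the Frobenius inner product. For horizon $N$, write $\mathcal Q=I_N\otimes Q$ and $\mathcal R=I_N\otimes R$. The matrix $Z$ delays a finite sequence by one step, and $z$ is the corresponding variable in generating functions.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

Consider the plant $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t+Du_t$, with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. In [1], a demonstration consists of an initial window, which fixes the state, and $N$ further samples. A persistently exciting offline record gives a predictor for those samples. With exact data, the predictor is the true response

$$y=Ku+c. \tag{1}$$

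Here $c$ is the free response, and $K$ is the block lower triangular Toeplitz matrix of the Markov parameters $G_0,\dots,G_{N-1}$. We call $(N,K,c)$ an *instance* and $G(z)=\sum_kG_kz^k$ its *symbol*. Every choice of the $G_k$ and $c$ is realized by some plant (Appendix C).

For positive definite $\theta=(Q,R)$, the cost $J_\theta(u)=y^T\mathcal Qy+u^T\mathcal Ru$ is minimized by

$$u_\theta=-H_\theta^{-1}K^T\mathcal Qc,\qquad H_\theta=\mathcal R+K^T\mathcal QK,$$

with output $y_\theta=Ku_\theta+c$. Positive scaling of $\theta$ does not change $u_\theta$, so we normalize the box to

$$\mathcal D=\{(Q,R): I\preceq Q,R\preceq\kappa I\},\qquad\kappa>1.$$

**Assumption 1.** The predictor (1) is exact, and the demonstration $(\tilde u,\tilde y)$ is optimal for some $\theta_*=(Q_*,R_*)\in\mathcal D$.

The bi-level problem minimizes over $\mathcal D$ the loss

$$\mathcal S_\gamma(\theta)=\|u_\theta-\tilde u\|^2+\gamma\|y_\theta-\tilde y\|^2,\qquad\gamma\in\{0,1\}.$$

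The loss in [1] is $\mathcal S_0$. The loss $\mathcal S_1$ is the input-output version of the trajectory losses in [4, 5].

The KKT residual $\tilde\Phi\theta=\mathcal R\tilde u+K^T\mathcal Q\tilde y$ is linear in $\theta$ and satisfies

$$u_\theta-\tilde u=-H_\theta^{-1}\tilde\Phi\theta. \tag{2}$$

As in [1], an instance is *identifiable* if $\ker\tilde\Phi=\mathbb R\theta_*$. Its loss then vanishes only at multiples of $\theta_*$.

Optimality gives $\tilde u=-\mathcal R_*^{-1}K^T\mathcal Q_*\tilde y$, so $c=(\mathcal Q_*^{-1}+K\mathcal R_*^{-1}K^T)\mathcal Q_*\tilde y$. This relation is invertible. We may therefore specify an instance by $(K,\tilde y)$, in which case

$$\tilde\Phi\theta=K^T\mathcal Q\tilde y-\mathcal R\mathcal R_*^{-1}K^T\mathcal Q_*\tilde y. \tag{3}$$

**Definition 1.** An instance is *regular* if it is identifiable, comes from a Schur stable, controllable and observable plant, and its demonstration extends backward to an optimal trajectory of any longer horizon.

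A regular instance thus admits both the offline record and the optimal initial window required in [1].

A point $\theta\in\mathcal D$ is *stationary* if $\langle\nabla\mathcal S_\gamma(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal D$. A stationary point, or a local minimizer relative to $\mathcal D$, is *spurious* if its loss is positive.

**Problem 1.** Given $m,p,\gamma$, find all $\kappa$ for which no instance and no $\theta_*\in\mathcal D$ give a spurious local minimizer.

### 2.2 Preliminary: The Turning Angle of a Positive Matrix

For $a\in[1,\kappa]$, define

$$\tau(a)=\sqrt{(a-1)(\kappa-a)},\qquad M_\pm(a)=\begin{pmatrix}a&\pm\tau(a)\\ \pm\tau(a)&\kappa+1-a\end{pmatrix}.$$

Both matrices have eigenvalues $1$ and $\kappa$. We use the classical angle bound [15] in the following form.

**Lemma 1.** Let $I\preceq M\preceq\kappa I$ and $\|v\|=1$. Then $Mv=av+\alpha$ with $a\in[1,\kappa]$, $\alpha\perp v$ and $\|\alpha\|\le\tau(a)$. Moreover,

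$$\frac{\tau(a)}a\le\frac{\kappa-1}{2\sqrt\kappa},\quad\text{with equality at }a_0=\frac{2\kappa}{\kappa+1}. \tag{4}$$

*Proof.* Expand $v^T(M-I)(\kappa I-M)v\ge0$ for the first claim. For (4), maximize $\tau(a)^2/a^2=-1+(\kappa+1)/a-\kappa/a^2$ over $1/a$. ∎

## 3 Thresholds for Bi-level IOC

### 3.1 Derivative along Segments from the True Weights

**Lemma 2.** With $e=u_\theta-\tilde u$ and $W=I+\gamma K^TK$,

$$\langle\nabla\mathcal S_\gamma(\theta),\theta-\theta_*\rangle=2e^TWH_\theta^{-1}H_{\theta_*}e. \tag{5}$$

*Proof.* Differentiating the optimality condition in a direction $\theta'$ gives

$$Du_\theta[\theta']=-H_\theta^{-1}(\mathcal R'u_\theta+K^T\mathcal Q'y_\theta). \tag{6}$$

The expression in parentheses is zero for $\theta'=\theta$ and equals $H_{\theta_*}e$ for $\theta'=\theta_*$. Now use $\mathcal S_\gamma=e^TWe$. ∎

### 3.2 Sharp Thresholds

Define

$$\Lambda(\kappa)=\max_{a,b\in[1,\kappa]}\frac{\kappa\tau(a)+\tau(b)}{2\sqrt{\kappa ab}}. \tag{7}$$

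For fixed $(a,b)\neq(1,1)$, the fraction increases strictly with $\kappa$. Thus $\Lambda$ increases continuously and strictly from $\Lambda(1)=0$ to infinity. Let $\kappa_1$ be the solution of $\Lambda(\kappa_1)=1$. Numerically, $\kappa_1\approx3.87$.

**Theorem 1 (Sharp Thresholds).** Fix $m,p\ge1$, $\gamma\in\{0,1\}$ and $\kappa>1$. Let $\kappa^\star$ be given by Table 1.

(a) If $\kappa\le\kappa^\star$, no instance satisfying Assumption 1 has a spurious local minimizer. If $\kappa<\kappa^\star$, none has a spurious stationary point.

(b) If $\kappa>\kappa^\star$, there are $\theta_*\in\mathcal D$ and a regular instance with a spurious local minimizer.

*Proof.* Appendix A proves (a). Appendix F proves (b), using Section 4. ∎

### 3.3 Global Convergence with Output Matching

The loss $\mathcal S_1$ needs no more data than $\mathcal S_0$, because $\tilde y=K\tilde u+c$. Let $\mathcal P_{\mathcal D}$ be the projection onto $\mathcal D$, which clips eigenvalues to $[1,\kappa]$.

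**Theorem 2 (Convergence and Robustness).** Suppose Assumption 1 holds, $\kappa<3+2\sqrt2$, and $\mathcal E=\|\tilde u\|^2+\|\tilde y\|^2>0$. Put $\sigma=(6\kappa-\kappa^2-1)/(4\kappa^2)>0$.

(a) From any $\theta_0\in\mathcal D$, the iteration

$$\theta_{k+1}=\mathcal P_{\mathcal D}\Big(\theta_k-\frac{\sigma}{2\kappa\mathcal E}\nabla\mathcal S_1(\theta_k)\Big)$$

converges to a zero of $\mathcal S_1$, and

$$\sum_{k\ge0}\mathcal S_1(\theta_k)\le\kappa\mathcal E\sigma^{-2}\|\theta_0-\theta_*\|^2.$$

If the instance is identifiable, the limit is a multiple of $\theta_*$.

(b) Replace the target $(\tilde u,\tilde y)$ in $\mathcal S_1$ by $(\tilde u,\tilde y)+\xi$, keeping (1) exact. Every stationary point $\theta$ of the resulting loss satisfies

$$\|(u_\theta,y_\theta)-(\tilde u,\tilde y)\|\le\kappa\|\xi\|/\sigma.$$

*Proof.* The proof is in Appendix B. ∎

## 4 Construction of Spurious Minima

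### 4.1 The Cone of Attainable Losses

Fix $m,p,\gamma,\kappa$ and $\theta_*$. Let $\mathcal L$ be the closure of the set of losses of all instances, in the uniform norm on $\mathcal D$. Its members are continuous and nonnegative, and they take equal values at proportional points.

**Lemma 3 (Regularization).** Every member of $\mathcal L$ is a uniform limit of losses of regular instances.

**Lemma 4 (Superposition).** $\mathcal L$ is a convex cone.

Both lemmas are proved in Appendix C. For Lemma 4, we run two problems at different frequencies of one plant, without adding inputs or outputs. This lets us add penalties that confine the search to a narrow valley.

**Lemma 5 (Valley Construction).** Let $\theta_1\in\mathcal D$ not be a multiple of $\theta_*$. Suppose that:

- some $P\in\mathcal L$ has zero set $\mathcal D\cap\operatorname{span}(\theta_*,\theta_1)$;
- some $F\in\mathcal L$ satisfies $F(\theta')>F(\theta_1)$ at a point $\theta'$ of the open segment between $\theta_*$ and $\theta_1$.

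Then some regular instance has a spurious local minimizer.

*Proof.* Choose a linear functional $\ell$ with $\ell(\theta')=0$ and $\ell(\theta_1)>0$. Then $\ell(\theta_*)<0$. On $\Sigma=\mathcal D\cap\ker\ell$, the function $P$ vanishes only at multiples of $\theta'$. It is therefore positive on the compact set $\{\theta\in\Sigma:F(\theta)\le F(\theta_1)\}$. For large $t$,

$$\min_\Sigma(F+tP)>(F+tP)(\theta_1).$$

By Lemmas 3 and 4, the loss of some regular instance satisfies the same strict inequality. A minimizer of that loss over $\mathcal D\cap\{\ell\ge0\}$ has $\ell>0$, so it is a local minimizer on $\mathcal D$. It is not a multiple of $\theta_*$, so its loss is positive. ∎

### 4.2 Universality of the Input Loss

Suppose only the first input $u_t^1$ acts on the plant. Minimizing over the other inputs gives

$$u_t=\rho(R)u_t^1,\quad u_t^TRu_t=r\,(u_t^1)^2,\quad r=\frac1{\mathbf e_1^TR^{-1}\mathbf e_1},\quad\rho(R)=rR^{-1}\mathbf e_1. \tag{8}$$

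For $m=1$ we have $\rho\equiv1$.

**Theorem 3 (Universality).** Let $\gamma=0$, $p\ge2$, $m\ge1$, $\kappa>1$ and $\theta_*\in\mathcal D$. Let $f\ge0$ be continuous on the positive definite $p\times p$ matrices, with $f(tQ)=f(Q)$ for $t>0$ and $f(Q_*)=0$. For every $\epsilon>0$, some regular instance satisfies

$$\max_{(Q,R)\in\mathcal D}\Big|\mathcal S_0(Q,R)-f(Q)\|\rho(R)\|^2\Big|<\epsilon.$$

*Proof.* The proof is in Appendix D. ∎

**Corollary 1 (Prescribed Minima).** Let $\gamma=0$ and $p\ge2$. Let $\theta_j=(Q_j,R_*)$, $j=1,\dots,k$, be distinct interior points of $\mathcal D$, different from $\theta_*$, with $(Q_j)_{11}=(Q_*)_{11}$. Let $s_1,\dots,s_k>0$ and $\epsilon>0$. Then one regular instance has, for every $j$, an interior spurious local minimizer within $\epsilon$ of $\theta_j$, with loss within $\epsilon$ of $s_j$.

*Proof.* The proof is in Appendix E. ∎

### 4.3 Discussion

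Corollary 1 confirms that the bi-level problem of [1] can have local minimizers that do not solve the KKT equation. They have zero gradient, so they are not caused by the projection. The inequalities that trap them are strict and persist under small perturbations of the data. Reducing the noise therefore does not remove them.

Formula (5) explains the difference between the losses. For $\gamma=1$, we have $W\preceq H_\theta\preceq\kappa W$ for every plant. For $\gamma=0$, we have $W=I$, and the plant can make $H_\theta$ arbitrarily ill-conditioned relative to $W$.

The thresholds are worst-case statements, and a particular plant may tolerate a wider box. Outside Corollary 1, the spurious minimizers we construct may lie on the boundary of $\mathcal D$.

## 5 Examples

**The weights of [1].** The two weight pairs printed in the simulations of [1] have all their eigenvalues in $[0.3,1.7]$. This box has $\kappa=17/3<3+2\sqrt2$. With exact data, Theorem 2 gives global convergence for $\mathcal S_1$ over it, for any plant. Both examples have $p\ge2$, so no plant-independent guarantee holds for $\mathcal S_0$.

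**A loss that decreases away from the truth.** Take $m=2$, $p=1$, $\kappa=9$, $Q=Q_*=1$ and

$$R(t)=\begin{pmatrix}1.8&t\\t&8.2\end{pmatrix},\qquad|t|\le2.4,\qquad R_*=R(-2.4).$$

By (13) with $g=0$, a member of $\mathcal L$ restricts on this segment to $\|(R(t)^{-1}-R_*^{-1})(4,3)^T\|^2$. Its value is about $7.46$ at $t=2$ and is $64/9\approx7.11$ at $t=2.4$. Lemma 5 and the penalty of Appendix F turn this decrease into a spurious minimum.

## 6 Conclusion

With exact data, the box width and the input and output dimensions decide whether bi-level inverse LQ control is free of spurious minima for all plants. Matching inputs alone gives no such guarantee once there are two outputs. Matching outputs as well gives it for $\kappa\le3+2\sqrt2$, which is sharp unless $m=p=1$. The thresholds for plants of bounded order or gain remain open.

## Appendix A. Proof of Theorem 1(a)

We show that (5) is nonnegative for $\kappa\le\kappa^\star$, and positive if $\kappa<\kappa^\star$ and $e\ne0$. The strict inequality excludes spurious stationary points. The weak inequality makes the loss nondecreasing along every segment from $\theta_*$. If the far endpoint is a local minimizer, the loss is constant on a final piece of the segment. Being rational, it is then constant on the whole segment, and hence zero.

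**Case $m=p=1$.** The matrices $W$, $H_\theta^{-1}$ and $H_{\theta_*}$ are positive definite functions of $K^TK$. Their product is positive definite.

**Case $\gamma=1$, $\kappa\le3+2\sqrt2$.** Put

$$M=W^{-1/2}H_\theta W^{-1/2},\quad M_*=W^{-1/2}H_{\theta_*}W^{-1/2},\quad\hat e=W^{1/2}e,\quad v=M^{-1}\hat e.$$

Both $M$ and $M_*$ lie between $I$ and $\kappa I$, and half of (5) equals $(Mv)^T(M_*v)$. For $e\neq0$, let $a,b$ be their Rayleigh quotients at $v$. Lemma 1 gives

$$(Mv)^T(M_*v)\ge\big(ab-\tau(a)\tau(b)\big)\|v\|^2\ge ab\Big(1-\frac{(\kappa-1)^2}{4\kappa}\Big)\|v\|^2.$$

Since $b\ge1$ and $a\|v\|^2=\hat e^TM^{-1}\hat e\ge\mathcal S_1/\kappa$, we obtain

$$\langle\nabla\mathcal S_1(\theta),\theta-\theta_*\rangle\ge2\sigma\mathcal S_1(\theta),\qquad\sigma=\frac{6\kappa-\kappa^2-1}{4\kappa^2}\ge0. \tag{9}$$

**Case $\gamma=0$, $p=1$.** Now $Q$ and $Q_*$ are scalars. Half of (5) equals $(H_\theta v)^T(H_{\theta_*}v)$ with $v=H_\theta^{-1}e$. Normalize $\|v\|=1$ and write $\mathcal Rv=av+\alpha$ and $\mathcal R_*v=bv+\beta$ as in Lemma 1. The vector $\eta=K^TKv$ satisfies $\eta^Tv\ge0$. Split the product below into parts along $v$ and orthogonal to $v$, and apply $x^Ty\ge-\|x-y\|^2/4$ to the second part:

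$$QQ_*\Big(\frac{\mathcal Rv}Q+\eta\Big)^T\Big(\frac{\mathcal R_*v}{Q_*}+\eta\Big)\ge ab-\frac14\Big(\sqrt s\,\tau(a)+\frac{\tau(b)}{\sqrt s}\Big)^2,$$

where $s=Q_*/Q\in[1/\kappa,\kappa]$. The square is convex in $s$, so it is largest at an endpoint. The right side is therefore at least $ab(1-\Lambda(\kappa)^2)$.

For $\gamma=0$ and $p\ge2$, there is nothing to prove. ∎

## Appendix B. Proof of Theorem 2

(a) Use the notation of the case $\gamma=1$ above and put $\zeta=H_\theta^{-1}We$. Then $\|(\zeta,K\zeta)\|=\|v\|\le\sqrt{\mathcal S_1}$. By (6),

$$D\mathcal S_1[\theta']=-2\big(\zeta^T\mathcal R'u_\theta+(K\zeta)^T\mathcal Q'y_\theta\big).$$

Also $\|(u_\theta,y_\theta)\|^2\le J_\theta(u_\theta)\le J_\theta(\tilde u)\le\kappa\mathcal E$. Hence $\|\nabla\mathcal S_1\|^2\le4\kappa\mathcal E\mathcal S_1$. As in [11], this bound, (9) and nonexpansiveness of the projection give

$$\|\theta_{k+1}-\theta_*\|^2\le\|\theta_k-\theta_*\|^2-\frac{\sigma^2}{\kappa\mathcal E}\mathcal S_1(\theta_k).$$

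Summing proves the stated bound, so every cluster point is a zero of $\mathcal S_1$. Any such zero can replace $\theta_*$ in the last inequality. The distance to it is thus nonincreasing, and the whole sequence converges.

(b) The perturbation changes (5) by at most $2\|\xi\|\,\|M^{-1}M_*\hat e\|\le2\kappa\|\xi\|\|\hat e\|$. Stationarity and (9) give $\sigma\|\hat e\|^2\le\kappa\|\xi\|\|\hat e\|$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

Replacing $(N,G,c)$ by $(N+d,\,z^dG,\,(0,c))$ appends $d$ zero samples to $u_\theta$ and prepends $d$ zero samples to $y_\theta$. We may thus lengthen the horizon without changing the loss.

**Proof of Lemma 3.** It suffices to approximate the loss of one instance, with $N\ge mp^2$. By (3), $\tilde\Phi$ is polynomial in $(K,\tilde y)$ and always annihilates $\theta_*$. Identifiable instances are therefore open and dense, provided one exists.

To find one, let $G_0,G_p,\dots,G_{p(mp-1)}$ be a basis of $\mathbb R^{p\times m}$. Put $\tilde y_{N-i}=\mathbf e_i$ for $1\le i\le p$, and set all other blocks to zero. Block $N-i-pk$ of (3) is

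$$\big(G_{pk}^TQ-RR_*^{-1}G_{pk}^TQ_*\big)\mathbf e_i.$$

So $\tilde\Phi\theta=0$ implies $X\,QQ_*^{-1}=RR_*^{-1}X$ for every $X\in\mathbb R^{m\times p}$. Taking $X$ of rank one shows that $QQ_*^{-1}$ and $RR_*^{-1}$ are the same scalar multiple of the identity. We may therefore perturb the given instance to be identifiable.

Next set $G_{N+t}=c_t\mathbf e_1^T$ for $0\le t<N$, and $G_k=0$ for $k\ge2N$. A minimal realization of this sequence has nilpotent $A$. The initial state $A^{N-1}B\mathbf e_1$ has free response $c$.

Replace $A$ by $A+\delta I$ with small $\delta$. This preserves minimality, stability and identifiability, and changes the loss continuously. For all but finitely many $\delta$, it makes

$$\begin{pmatrix}A&B\\D^TQ_*C&R_*+D^TQ_*D\end{pmatrix}$$

invertible. The necessary and sufficient optimality conditions are the dynamics together with

$$R_*u_t+D^TQ_*y_t+B^T\lambda_{t+1}=0,\qquad\lambda_t=C^TQ_*y_t+A^T\lambda_{t+1},\qquad\lambda_N=0.$$

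They now determine $(x_t,u_t,\lambda_t)$ from $(x_{t+1},\lambda_{t+1})$. Hence the demonstration extends backward indefinitely. ∎

**Proof of Lemma 4.** Multiplying $c$ by $\sqrt t$ multiplies the loss by $t$. For sums, take two instances $(N,K_\pm,c_\pm)$ with symbols $G_\pm$. For even $L$, define maps from sequences of length $N$ to sequences of length $NL$ by

$$(E_\pm v)_{kL+j}=L^{-1/2}(\pm1)^jv_k,\qquad0\le j<L.$$

They are isometries with orthogonal ranges, and they commute with the samplewise action of $Q$ and $R$. Consider the instance with horizon $NL$ and

$$G(z)=\frac{1+z}2G_+(z^L)+\frac{1-z}2G_-(z^L),\qquad c=E_+c_++E_-c_-.$$

We have $Z^LE_\pm=E_\pm Z$ and $\|ZE_\pm\mp E_\pm\|\le2L^{-1/2}$. The same relations hold with $Z^T$ in place of $Z$. Thus

$$KE_\pm=E_\pm K_\pm+O(L^{-1/2}),\qquad K^TE_\pm=E_\pm K_\pm^T+O(L^{-1/2}),$$

and $\|K\|$ is bounded independently of $L$.

It follows that $E_+u_\theta^++E_-u_\theta^-$ satisfies the new optimality condition up to $O(L^{-1/2})$, uniformly on $\mathcal D$. Since $H_\theta\succeq I$, it is within $O(L^{-1/2})$ of $u_\theta$. Likewise, $y_\theta=E_+y_\theta^++E_-y_\theta^-+O(L^{-1/2})$. By orthogonality, the new loss converges uniformly to the sum of the two losses. ∎

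## Appendix D. Proof of Theorem 3

For a single-input instance with $G_0\ne0$ and $N\ge2$, let $v_Q$ be the unique minimizer of $(Kv+c)^T\mathcal Q(Kv+c)$. Let $\phi(Q)$ be its first sample. Denote by $\mathcal F$ the uniform closure of these functions $\phi$ on $\{I\preceq Q\preceq\kappa I\}$.

**Step 1: the input loss can isolate $\phi$.** The matrix $U_\delta=\delta I+Z^{N-1}$ is invertible and lower triangular Toeplitz. Form a new instance in which the first input acts through $\delta^{-1}KU_\delta^{-1}$, the other inputs have no effect, and the free response is $c/\delta$. Substituting $u^1=U_\delta v$ and using (8) gives

$$\delta^2J_\theta=(Kv+c)^T\mathcal Q(Kv+c)+\delta^2r\|U_\delta v\|^2.$$

As $\delta\to0$, the minimizer tends uniformly to $v_Q$. Thus $u^1\to Z^{N-1}v_Q=(0,\dots,0,\phi(Q))$, and

$$\|\phi(Q)\rho(R)-\phi(Q_*)\rho(R_*)\|^2\in\mathcal L\qquad\text{for every }\phi\in\mathcal F.$$

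By Lemma 3, it remains to prove that $\sqrt f\in\mathcal F$.

**Step 2: passage to an infinite horizon.** On the unit circle, take $\mathbb C^p$-valued functions $G\in L^\infty$ and $\psi\in L^2$ with real Fourier coefficients. Assume that the first component of $G$ is identically $1$. Put $\mu_Q=G^HQG\ge1$. Let $\mathcal T(\mu_Q)$ be the Toeplitz operator with this symbol on the Hardy space $H^2$, and let $V_Q=\mathcal T(\mu_Q)^{-1}1$. We claim that

$$\phi_{G,\psi}(Q)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi^HQ\,G\,V_Q\,d\omega\quad\text{belongs to }\mathcal F. \tag{10}$$

First let $G$ be a trigonometric polynomial. Take the least $\nu\ge0$ for which $z^\nu G$ is a polynomial. This polynomial is nonzero at $0$ and has first component $z^\nu$, so its components have no common zero. By Bézout's identity it has a polynomial left inverse. Its Toeplitz matrices $K_N$ therefore have left inverses bounded uniformly in $N$.

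The matrices $K_N^T\mathcal QK_N$ thus have uniformly bounded inverses, and they converge strongly to $\mathcal T(\mu_Q)$. By the usual finite-section argument [16], the first columns of their inverses converge to $V_Q$ in $H^2$. Let $-c$ consist of the Fourier coefficients $0,\dots,N-1$ of $z^\nu\psi$. Parseval's identity shows that the first sample of $v_Q$ tends to $\phi_{G,\psi}(Q)$. The same bounds give a common Lipschitz constant in $Q$, so the convergence is uniform.

For general $G$, use its Fejér means. They have first component $1$ and converge boundedly almost everywhere. Their Toeplitz operators are at least $I$ and converge strongly, so the inverses converge strongly too. The functions (10) converge pointwise with a common Lipschitz constant, and hence uniformly. This proves the claim.

**Step 3: piecewise constant symbols.** Choose $q_0=\mathbf e_1,q_1,\dots,q_k\in\mathbb R^p$ with first components $1$, such that the $q_jq_j^T$ span the symmetric matrices. This is possible because a quadratic form vanishing on the affine hyperplane of such vectors is zero. The coordinates

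$$x_j(Q)=\log\frac{q_j^TQq_j}{Q_{11}},\qquad1\le j\le k,$$

determine $Q$ up to scale. Therefore $\sqrt f$ is a continuous function of $x$ on a compact set. By the Stone–Weierstrass theorem, it suffices to show that $\mathcal F$ contains every finite sum

$$\operatorname{Re}\sum_l\alpha_l\exp\big(i\lambda_l^Tx(Q)\big),\qquad\alpha_l\in\mathbb C,\ \lambda_l\in\mathbb R^k. \tag{11}$$

Let $\Omega_1,\dots,\Omega_k$ be disjoint finite unions of arcs, each symmetric under $\omega\mapsto-\omega$. Write $|\Omega_j|$ for the normalized measure, $\chi_j$ for the indicator and $\tilde\chi_j$ for its conjugate function. Set $G=q_j$ on $\Omega_j$ and $G=q_0$ elsewhere. The outer function

$$\Gamma_Q=\sqrt{Q_{11}}\exp\Big(\tfrac12\sum_jx_j(\chi_j+i\tilde\chi_j)\Big)$$

and its reciprocal are bounded and analytic in the disk, and $|\Gamma_Q|^2=\mu_Q$. The factorization $\mathcal T(\mu_Q)=\mathcal T(\bar\Gamma_Q)\mathcal T(\Gamma_Q)$ gives Szegő's formula $V_Q=1/(\Gamma_Q(0)\Gamma_Q)$. Outside the arcs, it reads

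$$\mathbf e_1^TQ\,G\,V_Q=\exp\Big(-\tfrac12\sum_jx_j\big(|\Omega_j|+i\tilde\chi_j(\omega)\big)\Big).$$

An arc $[\omega',\omega'']$ of $\Omega_j$ contributes to $\tilde\chi_j(\omega)$ the amount

$$\frac1\pi\log\left|\frac{\sin((\omega-\omega')/2)}{\sin((\omega-\omega'')/2)}\right|.$$

Pick distinct $\omega_l\in(0,\pi)$, one for each term of (11). Let $\Omega_j$ consist of the arcs

$$\omega_l+\operatorname{sgn}(\lambda_{lj})\,\delta^j\big[1,\exp(2\pi|\lambda_{lj}|)\big],\qquad\lambda_{lj}\ne0,$$

and their mirror images. For small $\delta$, these arcs are disjoint and avoid every $\omega_l$. As $\delta\to0$, we have $|\Omega_j|\to0$. The arc next to $\omega_l$ contributes $-2\lambda_{lj}+o(1)$ to $\tilde\chi_j(\omega_l)$, and all other arcs contribute $o(1)$. Hence the value of $\mathbf e_1^TQGV_Q$ at $\omega_l$ tends to $\exp(i\lambda_l^Tx(Q))$, uniformly in $Q$.

For fixed $\delta$, this function is jointly continuous in $(Q,\omega)$ near $\omega_l$, and its value at $-\omega$ is the complex conjugate. Let $\beta_l$ be the indicator of a small arc around $\omega_l$, scaled to have mean one over the circle. Choose

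$$\psi(\omega)=\tfrac12\sum_l\big(\bar\alpha_l\beta_l(\omega)+\alpha_l\beta_l(-\omega)\big)\mathbf e_1.$$

In (10), first shrink the supports of the $\beta_l$, and then let $\delta\to0$. The uniform limit is (11). ∎

## Appendix E. Proof of Corollary 1

Take $N=1$, $G_0=\mathbf e_1\mathbf e_i^T$ and $\tilde y=\mathbf e_1$. Formula (3) gives

$$\tilde\Phi\theta=Q_{11}\mathbf e_i-(Q_*)_{11}RR_*^{-1}\mathbf e_i.$$

Let $P\in\mathcal L$ be the sum of these losses over $i=1,\dots,m$. On the slice $Q_{11}=(Q_*)_{11}$, it vanishes exactly when $R=R_*$.

On this slice, choose a continuous $f\ge0$ with $f(Q_*)=0$ and a strict local minimum of value $s_j/\|\rho(R_*)\|^2$ at each $Q_j$. Extend $f$ by scale invariance. Theorem 3 gives $F=f\|\rho\|^2\in\mathcal L$.

Take small disjoint closed balls $B_j$ in the slice, centered at $\theta_j$, inside the interior of $\mathcal D$ and excluding $\theta_*$. Make them small enough that $F>s_j-\epsilon/2$ on $B_j$, and $F>s_j$ at the zeros of $P$ on $\partial B_j$. As in Lemma 5, for large $t$,

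$$\min_{\partial B_j}(F+tP)>s_j=(F+tP)(\theta_j)\qquad\text{for all }j.$$

A sufficiently close regular loss has its minimum over each $B_j$ inside that ball, with value within $\epsilon$ of $s_j$. By scale invariance, these points are local minimizers on $\mathcal D$. By identifiability, they are spurious. ∎

## Appendix F. Proof of Theorem 1(b)

For $\gamma=0$ and $p\ge2$, take an interior $\theta_*$, perturb the $(2,2)$ entry of $Q_*$, and apply Corollary 1.

In the other cases we verify the hypotheses of Lemma 5, using the following computation. Let $Y_s=Y_0+s(Y_1-Y_0)$ with $Y_0,Y_1\succ0$, and let $d(s)=sY_s^{-1}w$. Then $d'(1)=Y_1^{-1}Y_0d(1)$. If $d(1)=Y_1v$, it follows that

$$\frac{d}{ds}\|d(s)\|^2\Big|_{s=1}=2(Y_0v)^T(Y_1v). \tag{12}$$

### Case 1: $p=1$ and $m\ge2$

Write $X=R/Q$ and $X_*=R_*/Q_*$. Given $g,h\in\mathbb R^m$, take

$$N=2,\qquad G_0=-\delta(X_*h)^T,\qquad G_1=g^T,\qquad\tilde y=(1/\delta,0).$$

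Then $\tilde\Phi\theta=Q\,((X-X_*)h,\,0)$, and $H_\theta\to Q\operatorname{diag}(X+gg^T,X)$ as $\delta\to0$. By (2), $\mathcal L$ contains

$$F_{g,h}=\|d\|^2+\gamma(g^Td)^2,\qquad d=(X+gg^T)^{-1}(X-X_*)h. \tag{13}$$

*The weights.* We find $\theta_*,\theta_1\in\mathcal D$ and $g$, with $g=0$ if $\gamma=1$, such that

$$\big((X_*+gg^T)\mathbf e_1\big)^T\big((X_1+gg^T)\mathbf e_1\big)<0. \tag{14}$$

For $\gamma=1$, take $Q_*=Q_1=1$, $R_*=M_-(a_0)\oplus I$ and $R_1=M_+(a_0)\oplus I$. The left side is $a_0^2-\tau(a_0)^2$. By (4), it is negative when $\kappa>3+2\sqrt2$.

For $\gamma=0$, let $(a,b)$ attain the maximum in (7). Take $\theta_1=(1,M_+(a)\oplus I)$, $\theta_*=(\kappa,M_-(b)\oplus I)$ and

$$g=\sqrt\epsilon\,\mathbf e_1+\frac{\tau(b)/\kappa-\tau(a)}{2\sqrt\epsilon}\,\mathbf e_2.$$

As $\epsilon\to0$, the left side of (14) tends to $ab(1-\Lambda(\kappa)^2)/\kappa$. This is negative when $\kappa>\kappa_1$, so we fix a small $\epsilon$.

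In both cases, perturb $R_1$ within the box so that $\Delta=X_1-X_*$ is invertible and (14) still holds.

*The function $F$.* Take $F=F_{g,h}$ with $h=\Delta^{-1}(X_1+gg^T)^2\mathbf e_1$. The segment from $\theta_*$ to $\theta_1$ maps monotonically onto the segment $X_*+s\Delta$, $0\le s\le1$. By (12) and (14), $F$ has negative derivative at $s=1$.

*The penalty $P$.* In (13), replace any nonzero $g$ by $tg$ and let $t\to\infty$. The Sherman–Morrison formula shows that the output term tends to zero. The uniform limit is

$$\Big\|\Big(X^{-1}-\frac{X^{-1}gg^TX^{-1}}{g^TX^{-1}g}\Big)(X-X_*)h\Big\|^2,$$

which vanishes exactly when $(X-X_*)h\in\mathbb Rg$. Sum these functions over $h\in\{\mathbf e_1,\dots,\mathbf e_m,\sum_i\mathbf e_i\}$, with $g=\Delta h$. The sum vanishes exactly when all these $h$ are eigenvectors of $\Delta^{-1}(X-X_*)$. This means $X-X_*\in\mathbb R\Delta$, or equivalently $\theta\in\operatorname{span}(\theta_*,\theta_1)$.

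### Case 2: $p\ge2$ and $\gamma=1$

Let $\kappa>3+2\sqrt2$, $a=a_0$ and $\tau=\tau(a_0)$, so that $\tau>a$. Take

$$R_*=R_1=I,\qquad Q_*=M_-(a)\oplus I,\qquad Q_1=M_+(a)\oplus\kappa I.$$

The matrix $\Delta=Q_1-Q_*$ is invertible and indefinite.

*The penalty $P$.* Consider all instances with $N=1$, $G_0=g\mathbf e_i^T$ and $\tilde y=h$, where $g^T\Delta h=0$. By (3),

$$\tilde\Phi\theta=(g^TQh)\mathbf e_i-(g^TQ_*h)R\mathbf e_i.$$

All these maps annihilate $\theta_*$ and $\theta_1$. Conversely, suppose they all annihilate $\theta$. Since $Q_*$ is not a multiple of $\Delta$, some admissible pair has $g^TQ_*h\ne0$. This forces $R=\alpha I$ for a scalar $\alpha$. Then $g^T(Q-\alpha Q_*)h=0$ whenever $g\perp\Delta h$. Every nonzero $h$ is thus an eigenvector of $\Delta^{-1}(Q-\alpha Q_*)$, so $Q-\alpha Q_*\in\mathbb R\Delta$.

The common kernel is therefore $\operatorname{span}(\theta_*,\theta_1)$. By finite dimensionality, finitely many of the maps already have this common kernel. Let $P$ be the sum of their losses.

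*The function $F$.* Identify $\mathbb R^2$ with the first two output coordinates, and let $\hat Q$ be the corresponding block of $Q$. Take unit vectors $g_0\propto(a,-\tau)$ and $g_1\propto(\tau,a)$, and a vector $h\propto(a,\tau)$. Then $g_0^T\Delta h=0$, while

$$g_0^TQ_*h\propto a^3-(\kappa+1-a)\tau^2\ne0,$$

because $\tau>a$ and $\kappa+1-a>a$. Scale $h$ so that $g_0^TQh=1$ along the segment from $Q_*$ to $Q_1$.

Consider the instance

$$N=2,\qquad G_0=Lg_0\mathbf e_1^T,\qquad G_1=L^2g_1\mathbf e_1^T,\qquad c=(Lh,0).$$

Put $\xi_0=L^2u_0^1$ and $\xi_1=Lu_1^1$. Then $y_0=Lh+g_0\xi_0/L$ and $y_1=g_1\xi_0+g_0\xi_1$. Apply (8) and subtract the constant $L^2h^TQh$ from the cost. As $L\to\infty$, the resulting quadratic function of $(\xi_0,\xi_1)$ tends coefficientwise to

$$2(g_0^TQh)\,g_1^Ty_1+y_1^T\hat Qy_1.$$

Hence $y_1\to-(g_0^TQh)\hat Q^{-1}g_1$, uniformly on $\mathcal D$. The errors in $u$ and $y_0$ tend uniformly to zero, so the losses converge to some $F\in\mathcal L$. On the segment $Q_s=Q_*+s\Delta$, we have $F=\|d(s)\|^2$ with

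$$d(s)=(\hat Q_*^{-1}-\hat Q_s^{-1})g_1=s\,\hat Q_s^{-1}\hat\Delta\hat Q_*^{-1}g_1.$$

Since

$$\hat Q_*^{-1}-\hat Q_1^{-1}=\frac{2\tau}\kappa\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

the vector $d(1)$ is a nonzero multiple of $(a,\tau)^T=\hat Q_1\mathbf e_1$. By (12), the derivative of $F$ at $s=1$ is a positive multiple of $a^2-\tau^2<0$.

Lemma 5 now applies in both cases. ∎
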